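\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage,parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\One}[1]{\mathbf{1}\{#1\}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\oP}{\mathrm{o}_P}
\newcommand{\HICI}{H_0^{\mathrm{ICI}}}
\newcommand{\ISNR}{\widehat{\mathrm{ISNR}}_n}
\newcommand{\PS}{\textnormal{\texttt{PairSwap-ICI}}}
\newcommand{\indep}{\perp\!\!\!\perp}

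\title{A short proof of validity for testing\\ conditional independence under isotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hore, Soloff, Barber and Samworth that the \PS{} test of conditional independence controls Type~I error in finite samples. Swapping the uniform variables that generate the data yields a family of identically distributed data sets. The rejected data set with the smallest statistic then shows that at most a fraction $\alpha$ of the family is rejected. The proof needs no comparison with a sharp null, no monotonicity of the $p$-value and no auxiliary lemma, and the same count handles the Monte Carlo and multivariate tests. We also give short proofs of the general power formula and of the power bounds for oracle and plug-in matching, and extend the latter from a real confounder to any partially ordered one.
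\end{abstract}

\section{Introduction}

Whether two variables remain associated after adjusting for a third is a basic statistical question, and in general a hard one. Suppose we observe independent copies $(X_i,Y_i,Z_i)$, $i\in[n]$, of a triple $(X,Y,Z)$, and wish to test
\[
H_0^{\mathrm{CI}}:\ X\indep Y\mid Z .
\]
\citet{shah2020} showed that a test with level $\alpha$ over all absolutely continuous null distributions has power at most $\alpha$ against every absolutely continuous alternative. The null must therefore be restricted. Common restrictions are a parametric model, smoothness, or knowledge of the conditional distribution $P_{X\mid Z}$. \citet{hore2025} proposed a shape constraint instead.

\begin{assumption}[Stochastic monotonicity]\label{asm:st}
The variable $X$ is real, $Z$ takes values in a partially ordered space $(\Zcal,\preceq)$, and
\[
\PP\{X\ge x\mid Z=z\}\le \PP\{X\ge x\mid Z=z'\}\qquad\text{for all $x\in\R$ and all $z\preceq z'$}.
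\]
\end{assumption}

Write $\HICI$ for the hypothesis that both $H_0^{\mathrm{CI}}$ and Assumption~\ref{asm:st} hold. The \PS{} test compares a statistic with the values obtained by swapping the $X$'s within $L$ pairs of observations whose $Z$'s are ordered. The main theorem of \citet[Theorem~2]{hore2025} states that this test is valid under $\HICI$, although the two members of a pair need not be exchangeable. Our purpose is to prove that theorem more simply.

\subsection{Our approach}

The only earlier proof known to us is the original one. It bounds the number of small $p$-values in a swapping orbit by a separate lemma, and shows that the $p$-value is monotone in each observation. It then builds a second sample from a mixture distribution satisfying a sharp null, compares the two samples in the stochastic order, and proves validity for the second sample. The comparison uses the fact that monotone functions of independent variables preserve the stochastic order, which is itself usually proved by a quantile coupling.

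We use a quantile coupling once, and follow it with a count. Write the observations as quantile transforms of independent uniform variables. Swapping the \emph{uniforms} leaves the distribution of the data unchanged, so it gives $2^L$ copies of the data set. Among the copies that the test rejects, take the one with the smallest statistic. Every rejected copy supplies a distinct swap that counts towards the $p$-value of this one. That $p$-value is at most $\alpha$, so at most $\alpha 2^L$ copies are rejected.

\subsection{Background: permutation tests under one-sided nulls}

The quantile coupling is classical, and the inequality~\eqref{eq:key} that we derive from it has close precedents. \citet[Theorem~1(a)]{caughey2023} use an inequality of this kind to show that randomization tests based on effect increasing statistics, a notion from \citet{rosenbaum2002}, are valid when all treatment effects are nonpositive. The closest work is that of \citet{bugni2026}, who combine this argument with a coupling to prove that two-sample permutation tests are valid under stochastic dominance and more general hypotheses. Our inequality is the matched-pair form of their comparison condition (their Assumption~2).

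The theorem of \citet{bugni2026} concerns two i.i.d.\ samples and all reassignments between them, so it does not cover \PS{} as stated, but their method could be adapted. That method introduces a randomized experiment and an infeasible test within it. It proves the infeasible test valid, compares the two $p$-values, and identifies the distribution of the feasible one. We remove the experiment and the infeasible test by applying the familiar extremal argument for ranks directly to the rejected copies.

\subsection{Our contributions}

Section~\ref{sec:method} recalls the test and gives the complete proof of its validity. The proof cites no other result and does not depend on the later sections. The same count gives the Monte Carlo version and, in Section~\ref{sec:extension}, the multivariate version.

Section~\ref{sec:power} treats the central power results of \citet[Theorems~5, 8 and~9]{hore2025}. We prove them under weaker assumptions, without Berry--Esseen bounds or isotonic median matching. The bounds for oracle and plug-in matching, previously proved for $\Zcal=\R$, hold for every partially ordered $\Zcal$. Section~\ref{sec:discussion} contains a discussion, and the Appendix contains the proofs of these further results. Theorem numbers for \citet{hore2025} refer to the version of April 2026.

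\section{Methodology}\label{sec:method}

Write $\bX=(X_i)_{i\in[n]}$, and similarly $\bY$ and $\bZ$. Using only $\bY$ and $\bZ$, the analyst makes two choices.
\begin{enumerate}
\item[(i)] A \emph{matching}: pairs $(i_1,j_1),\dots,(i_L,j_L)$ of indices in $[n]$, with $2L$ distinct entries, such that $Z_{i_\ell}\preceq Z_{j_\ell}$ for each $\ell$.
\item[(ii)] Measurable functions $\psi_1,\dots,\psi_L:\R\times\R\to\R$ that are \emph{anti-monotonic}, meaning that
\begin{equation}\label{eq:anti}
\psi_\ell(x,x')-\psi_\ell(x',x)\ \text{ is nondecreasing in $x$ and nonincreasing in $x'$}.
\end{equation}
\end{enumerate}
For $\bs\in\{\pm1\}^L$ and $\bx\in\R^n$, let $\bx^\bs$ be the result of exchanging $x_{i_\ell}$ and $x_{j_\ell}$ for each $\ell$ with $s_\ell=-1$. Define
\begin{equation}\label{eq:p}
T(\bx)=\sum_{\ell=1}^L\psi_\ell(x_{i_\ell},x_{j_\ell}),
\qquad
p(\bx)=\frac1{2^L}\sum_{\bs\in\{\pm1\}^L}\One{T(\bx^\bs)\ge T(\bx)} .
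\end{equation}
The test reports $p=p(\bX)$. We call a data set $\bx$ \emph{rejected} if $p(\bx)\le\alpha$, and we write $\circ$ for the entrywise product.

\subsection{Validity}

\begin{theorem}[{\citealp[Theorem~2]{hore2025}}]\label{thm:main}
Under $\HICI$, for every $\alpha\in[0,1]$,
\[
\PP\{p\le\alpha\mid\bY,\bZ\}\le\alpha,\qquad\text{and hence}\qquad \PP\{p\le\alpha\}\le\alpha .
\]
\end{theorem}

\begin{proof}
Condition on $\bY,\bZ$. Replacing each $\psi_\ell(x,x')$ by $\frac12\{\psi_\ell(x,x')-\psi_\ell(x',x)\}$ shifts all the values $T(\bx^\bs)$ equally and leaves $p$ unchanged. By~\eqref{eq:anti}, we may thus assume that $T$ is nondecreasing in each $x_{i_\ell}$ and nonincreasing in each $x_{j_\ell}$.

Let $Q_i$ be the quantile function of $P_{X\mid Z}(\cdot\mid Z_i)$, so that $Q_{i_\ell}\le Q_{j_\ell}$ by Assumption~\ref{asm:st}. Draw $\bU$ uniformly from $(0,1)^n$ and set
\[
\bX[\bs]=\bigl(Q_1(U^\bs_1),\dots,Q_n(U^\bs_n)\bigr),\qquad \bs\in\{\pm1\}^L .
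\]
Under the null, each of these $2^L$ copies is distributed as $\bX$, so it suffices to show that at most $\alpha2^L$ of them are rejected. For all $\bs$ and $\bt$,
\begin{equation}\label{eq:key}
T\bigl(\bX[\bt]^{\bs\circ\bt}\bigr)\ \ge\ T\bigl(\bX[\bs]\bigr).
\end{equation}
Indeed, the two vectors differ only on pairs $(i,j)=(i_\ell,j_\ell)$ with $s_\ell\ne t_\ell$. There the left one has entries $\bigl(Q_j(U_i^\bs),Q_i(U_j^\bs)\bigr)$, the right one has entries $\bigl(Q_i(U_i^\bs),Q_j(U_j^\bs)\bigr)$, and $Q_i\le Q_j$.

If some copy is rejected, let $\bX[\bt]$ be a rejected copy with the smallest value of $T$. By~\eqref{eq:key}, each rejected $\bX[\bs]$ gives a distinct swap $\bs\circ\bt$ with $T(\bX[\bt]^{\bs\circ\bt})\ge T(\bX[\bt])$. The number of rejected copies is therefore at most $2^Lp(\bX[\bt])\le\alpha2^L$.
\end{proof}

\begin{remark}\label{rem:monotone}
After its first paragraph, the proof uses only that $T$ is nondecreasing in each $x_{i_\ell}$ and nonincreasing in each $x_{j_\ell}$. The test is thus valid for every such statistic, whether or not it is a sum. The original argument does not apply in this generality, because the $p$-value need not be monotone. For $T(\bx)=\max_\ell(x_{i_\ell}-x_{j_\ell})$ and $L=2$, raising the differences from $(2,1)$ to $(2,2)$ \emph{raises} $p$ from $1/2$ to $3/4$. \citet[Example~2]{bugni2026} observe a similar effect for the Kolmogorov--Smirnov statistic.
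\end{remark}

When $2^L$ is too large to enumerate, one draws $\bs^{(1)},\dots,\bs^{(B)}$ uniformly from $\{\pm1\}^L$, independently of each other and of the data, and reports
\[
\hat p_B=\frac{1+\sum_{b=1}^B\One{T(\bX^{\bs^{(b)}})\ge T(\bX)}}{1+B}.
\]

\begin{theorem}[{\citealp[Theorem~3]{hore2025}}]\label{thm:mc}
Under $\HICI$, we have $\PP\{\hat p_B\le\alpha\mid\bY,\bZ\}\le\alpha$ for every $B\in\mathbb N$ and $\alpha\in[0,1]$.
\end{theorem}

The proof, in Appendix~\ref{app:mc}, applies the same count to $B+1$ randomly chosen copies.

\section{Power analysis}\label{sec:power}

In this section the data follow the regression model
\begin{equation}\label{eq:model}
X_i=\mu_n(Y_i,Z_i)+\sigma_n\zeta_i ,
\end{equation}
where $\sigma_n>0$ and the $\zeta_i$ are i.i.d., independent of $(\bY,\bZ)$, with a fixed distribution of mean $0$ and variance $1$. We take $\psi_\ell(x,x')=w_\ell(x-x')$, with weights $\bw\in[0,\infty)^L$ that may depend on $\bY,\bZ$. Let $\theta=(\mu_n(Y_i,Z_i)/\sigma_n)_{i\in[n]}$ be the standardized mean vector. For $u\in\R^n$, let $\Delta u=(u_{i_\ell}-u_{j_\ell})_{\ell\in[L]}$, and let $(\Delta u)^+$ be its entrywise positive part. We write $\Phi$ for the standard normal distribution function.

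\subsection{Asymptotic power for a general matching}

The power is determined by
\[
S=\frac{\bw^\top\Delta\theta}{\sqrt2\,\|\bw\|_2},
\]
provided that neither the weights nor the signal are concentrated on a few pairs.

\begin{theorem}\label{thm:power}
Under~\eqref{eq:model}, suppose that $\|\bw\|_2>0$ with probability tending to one, and that
\begin{equation}\label{eq:spread}
\|\bw\|_\infty=\oP(\|\bw\|_2),\qquad
\|\bw\circ\Delta\theta\|_2=\oP\bigl(|\bw^\top\Delta\theta|\vee\|\bw\|_2\bigr).
\end{equation}
Then, for every $\alpha\in(0,1)$,
\[
\PP\{p\le\alpha\mid\bY,\bZ\}=\Phi\bigl(\Phi^{-1}(\alpha)+S\bigr)+\oP(1).
\]
\end{theorem}

This contains Theorem~5 of \citet{hore2025}, which also assumes a finite fourth moment and a bound on $\|\bw\circ\Delta\theta\|_3$. Our proof, in Appendix~\ref{app:power}, uses the device of two independent randomizations due to \citet{hoeffding1952}.

\subsection{Asymptotic power of oracle and plug-in matching}

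For $u\in\R^n$, define
\[
d(u)=\inf_{g}\|u-g(\bZ)\|_2,\qquad m(u)=\max\|(\Delta u)^+\|_2 ,
\]
where the infimum is over nondecreasing $g:\Zcal\to\R$, applied entrywise, and the maximum is over all matchings. The empirical isotonic signal-to-noise ratio is $\ISNR=d(\theta)$. The following comparison links it to the power of the test.

\begin{proposition}\label{prop:matching}
For every partially ordered $\Zcal$, every $\bZ\in\Zcal^n$ and every $u\in\R^n$,
\[
d(u)\le m(u)\le\sqrt2\,d(u).
\]
\end{proposition}

The upper bound is due to \citet[Appendix~B]{hore2025}, who prove the lower bound for $\Zcal=\R$ through the structure of isotonic median regression. In Appendix~\ref{app:matching} we obtain it for all $\Zcal$ from assignment duality. The analogous relation between $\ell_1$ distance and matchings of violating pairs is known in property testing \citep{berman2014,aliakbarpour2019}, and our use of duality and of path endpoints follows that literature.

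Let $\hat\mu_n$ be an estimate of $\mu_n$ built from independent training data, and put $\hat\theta=(\hat\mu_n(Y_i,Z_i)/\sigma_n)_{i\in[n]}$. \emph{Plug-in matching} uses a matching that attains $m(\hat\theta)$, with weights $\bw=(\Delta\hat\theta)^+$. The resulting test does not depend on the scale $\sigma_n$. \emph{Oracle matching} is the case $\hat\mu_n=\mu_n$.

\begin{theorem}\label{thm:oracle}
Under~\eqref{eq:model}, with any partially ordered $\Zcal$, suppose that $\ISNR>0$ and that $\|\theta\|_\infty$ and $\|\hat\theta-\theta\|_2$ are both $\oP(\ISNR)$. Then, for every $\alpha\in(0,1)$, plug-in matching satisfies
\[
\Phi\Bigl(\Phi^{-1}(\alpha)+\frac{\ISNR}{\sqrt2}\Bigr)-\oP(1)
\le\PP\{p\le\alpha\mid\bY,\bZ\}\le
\Phi\bigl(\Phi^{-1}(\alpha)+\ISNR\bigr)+\oP(1).
\]
\end{theorem}

This contains Theorems~8 and~9 of \citet{hore2025}. Those results take $\Zcal=\R$, and also require $\|\theta\|_\infty^4$ and $\|\hat\theta-\theta\|_\infty^4$ to be $\oP(\ISNR)$. The proof is in Appendix~\ref{app:oracle}.

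\section{Extension to multivariate response spaces}\label{sec:extension}

Now let $X$ take values in $\R^{d_X}$, ordered coordinatewise. We read~\eqref{eq:anti} in this order, define the test as before, and replace Assumption~\ref{asm:st} by the following.

\begin{assumption}[Multivariate stochastic monotonicity]\label{asm:multi}
For every bounded, measurable, nondecreasing $f:\R^{d_X}\to\R$, the function $z\mapsto\E[f(X)\mid Z=z]$ is nondecreasing.
\end{assumption}

\begin{theorem}[{\citealp[Theorem~13]{hore2025}}]\label{thm:multi}
Under $H_0^{\mathrm{CI}}$ and Assumption~\ref{asm:multi}, we have $\PP\{p\le\alpha\mid\bY,\bZ\}\le\alpha$ for every $\alpha\in[0,1]$.
\end{theorem}

The proof, in Appendix~\ref{app:multi}, reduces each pair to one real number, so no multivariate coupling theorem is needed. It gives the same bound for $\hat p_B$.

\section{Discussion}\label{sec:discussion}

The validity of \PS{} follows from one coupling and one count. We end with three comments.
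\begin{itemize}
\item \emph{Other statistics.} By Remark~\ref{rem:monotone}, maxima and other monotone combinations of the pairs give valid tests. Their power against alternatives that affect only a few pairs remains to be studied.
\item \emph{The factor $\sqrt2$.} Neither constant in Proposition~\ref{prop:matching} can be improved. For $Z_1<\dots<Z_n$ and $u=(1,0,\dots,0)$, we have $m(u)=1$ and $d(u)^2=1-1/n$. The upper bound is attained at $n=2$, and the lower bound is approached as $n\to\infty$.
\item \emph{Scope.} Our power arguments are asymptotic and give no rates. We do not recover the finite-sample power bounds in Theorem~B.1 of \citet{hore2025}, and we have not revisited their hardness bound or their analysis of neighbor and cross-bin matching.
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Aliakbarpour et~al.(2019)]{aliakbarpour2019}
Aliakbarpour, M., Gouleakis, T., Peebles, J., Rubinfeld, R., and Yodpinyanee, A. (2019).
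Towards testing monotonicity of distributions over general posets. arXiv:1907.03182.

\bibitem[Berman et~al.(2014)]{berman2014}
Berman, P., Raskhodnikova, S., and Yaroslavtsev, G. (2014).
$L_p$-testing. In \emph{Proceedings of the 46th ACM Symposium on Theory of Computing}, 164--173.

\bibitem[Bugni et~al.(2026)]{bugni2026}
Bugni, F.~A., Canay, I.~A., and Kim, D. (2026).
Permutation tests for compatibility. arXiv:2612.27481.

\bibitem[Caughey et~al.(2023)]{caughey2023}
Caughey, D., Dafoe, A., Li, X., and Miratrix, L. (2023).
Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects.
\emph{Journal of the Royal Statistical Society, Series B}, 85(5):1471--1491.

\bibitem[Hoeffding(1952)]{hoeffding1952}
Hoeffding, W. (1952).
The large-sample power of tests based on permutations of observations.
\emph{The Annals of Mathematical Statistics}, 23(2):169--192.

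\bibitem[Hore et~al.(2025)]{hore2025}
Hore, R., Soloff, J.~A., Barber, R.~F., and Samworth, R.~J. (2025).
Testing conditional independence under isotonicity. arXiv:2501.06133.

\bibitem[Rosenbaum(2002)]{rosenbaum2002}
Rosenbaum, P.~R. (2002).
\emph{Observational Studies}, 2nd edition. Springer.

\bibitem[Schrijver(2003)]{schrijver2003}
Schrijver, A. (2003).
\emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer.

\bibitem[Shah and Peters(2020)]{shah2020}
Shah, R.~D. and Peters, J. (2020).
The hardness of conditional independence testing and the generalised covariance measure.
\emph{The Annals of Statistics}, 48(3):1514--1538.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:mc}}\label{app:mc}

Keep the setting and notation of the proof of Theorem~\ref{thm:main}. Draw $\bt_0,\dots,\bt_B$ uniformly from $\{\pm1\}^L$, independently of each other and of $\bU$. For $b=0,\dots,B$, run the Monte Carlo test on the data $\bX[\bt_b]$ with the swaps $(\bt_k\circ\bt_b)_{k\ne b}$. Given $\bt_b$, these data are distributed as $\bX$, and the swaps are i.i.d.\ uniform and independent of the data. Each run therefore rejects with the same probability as the actual test.

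If some run rejects, choose a rejecting run $b$ with the smallest $T(\bX[\bt_b])$. By~\eqref{eq:key}, every other rejecting run $k$ satisfies $T(\bX[\bt_b]^{\bt_k\circ\bt_b})\ge T(\bX[\bt_b])$, and so contributes $1$ to the numerator of the $p$-value of run $b$. Run $b$ itself accounts for the leading $1$. Hence at most $\alpha(B+1)$ of the $B+1$ runs reject, and taking expectations proves the theorem. \qed

\section{Proofs of the results from Section~\ref{sec:power}}

\subsection{Proof of Theorem~\ref{thm:power}}\label{app:power}

Put $v=\bw/\|\bw\|_2$, $a=v\circ\Delta\theta/\sqrt2$ and $\eta=\Delta\zeta/\sqrt2$. Given $\bY,\bZ$, the $\eta_\ell$ are i.i.d.\ with a fixed distribution of mean $0$ and variance $1$. After division by $\sqrt2\sigma_n\|\bw\|_2$, the observed and swapped statistics are
\[
T=S+\sum_\ell v_\ell\eta_\ell,\qquad T_\bs=\sum_\ell s_\ell(a_\ell+v_\ell\eta_\ell),\qquad\text{where } S=\sum_\ell a_\ell .
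\]
Thus the conditional power is a function of $(a,v)$ alone. Condition~\eqref{eq:spread} says that $\|v\|_\infty$ and $\|a\|_2/(|S|\vee1)$ tend to zero in probability. By passing to almost surely convergent subsequences, it suffices to treat deterministic sequences $(a,v)$ with these limits. Passing to a further subsequence, we may assume that $S\to S_\infty\in[-\infty,\infty]$. Let $\bs,\bs'$ be uniform on $\{\pm1\}^L$, independent of each other and of $\eta$.

\paragraph{Case 1: $S_\infty$ is infinite.}
We have $\E(T-S)^2=1$ and $\E T_\bs^2=\|a\|_2^2+1=\mathrm{o}(S^2)$, so $(T-T_\bs)/S\to1$ in probability. Hence $\E p=\PP\{T_\bs\ge T\}$ tends to $0$ if $S_\infty=+\infty$ and to $1$ if $S_\infty=-\infty$. Since $p\in[0,1]$, the power tends to $1$ and $0$ respectively, as required.

\paragraph{Case 2: $S_\infty$ is finite.}
Now $\|a\|_2\to0$, so $\sum_\ell s_\ell a_\ell\to0$ in mean square. The vectors $(s_\ell\eta_\ell,s'_\ell\eta_\ell)$ are i.i.d.\ with mean zero and identity covariance. As $\|v\|_2=1$ and $\|v\|_\infty\to0$, Lindeberg's central limit theorem gives
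\[
T\xrightarrow{\ d\ }\mathcal N(S_\infty,1),\qquad (T_\bs,T_{\bs'})\xrightarrow{\ d\ }\mathcal N(0,I_2).
\]
Let $G(x)=\PP\{T_\bs\ge x\mid\eta\}$. Then $\E G(x)\to\Phi(-x)$ and $\E[G(x)^2]=\PP\{T_\bs\ge x,\,T_{\bs'}\ge x\}\to\Phi(-x)^2$. Hence $G(x)\to\Phi(-x)$ in probability. The convergence is uniform in $x$, because $G$ is monotone with values in $[0,1]$ and $\Phi$ is a continuous distribution function. Therefore $p=G(T)=\Phi(-T)+\oP(1)$, and $\PP\{p\le\alpha\}\to\Phi(\Phi^{-1}(\alpha)+S_\infty)$. \qed

\subsection{Proof of Proposition~\ref{prop:matching}}\label{app:matching}

\paragraph{Upper bound.}
For any matching and any nondecreasing $g$, the vector $\Delta g(\bZ)$ has nonpositive entries. Since the pairs are disjoint,
\[
\|(\Delta u)^+\|_2\le\|\Delta(u-g(\bZ))\|_2\le\sqrt2\,\|u-g(\bZ)\|_2 .
\]

\paragraph{Lower bound.}
We use Egerv\'ary's theorem \citep[Theorem~17.1]{schrijver2003}, with the dual variables written as squares. It states that for any nonnegative $n\times n$ matrix $(c_{ij})$, there are numbers $\lambda_i,\kappa_j\ge0$ and a set $E$ of positions, no two in the same row or column, such that
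\[
c_{ij}\le\lambda_i^2+\kappa_j^2\quad\text{for all }i,j,
\qquad
\sum_{i=1}^n(\lambda_i^2+\kappa_i^2)=\sum_{(i,j)\in E}c_{ij}.
\]
Apply this to $c_{ij}=(u_i-u_j)_+^2\,\One{Z_i\preceq Z_j}$, and discard from $E$ the positions with $c_{ij}=0$.

View $E$ as a directed graph on $[n]$. All in-degrees and out-degrees are at most one, and $u$ strictly decreases along each arc, so $E$ is a union of vertex-disjoint paths. Pair the first vertex of each path with its last. These pairs form a matching, by transitivity of $\preceq$. The square of a sum of positive numbers is at least the sum of their squares, so $\sum_{(i,j)\in E}c_{ij}\le m(u)^2$.

Next define the nondecreasing function
\[
g(z)=\max\{u_i-\lambda_i:\ Z_i\preceq z\},
\]
where an empty maximum is read as $\min_i(u_i-\lambda_i)$. If $Z_i\preceq Z_j$, then $u_i-u_j\le\sqrt{c_{ij}}\le\lambda_i+\kappa_j$. Hence $u_j-\lambda_j\le g(Z_j)\le u_j+\kappa_j$ for each $j$, and
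\[
d(u)^2\le\sum_{j=1}^n\bigl(u_j-g(Z_j)\bigr)^2\le\sum_{j=1}^n(\lambda_j^2+\kappa_j^2)\le m(u)^2 . \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

Write $R=d(\theta)=\ISNR$ and $e=\|\hat\theta-\theta\|_2=\oP(R)$. We have $\|\bw\|_2=m(\hat\theta)$ and $|d(\hat\theta)-R|\le e$, so Proposition~\ref{prop:matching} gives
\[
R-e\le\|\bw\|_2\le\sqrt2\,(R+e).
\]
In particular, $\|\bw\|_2>0$ with probability tending to one. On that event, $\bw^\top\Delta\hat\theta=\|\bw\|_2^2$ and $\|\Delta(\hat\theta-\theta)\|_2\le\sqrt2\,e$ imply, by Cauchy--Schwarz, that $\bigl|S-\|\bw\|_2/\sqrt2\bigr|\le e$. Thus
\begin{equation}\label{eq:S}
R/\sqrt2-2e\le S\le R+2e .
\end{equation}
Both parts of~\eqref{eq:spread} follow, since
\[
\|\bw\|_\infty\le2\|\theta\|_\infty+2e=\oP(\|\bw\|_2),\qquad
\|\bw\circ\Delta\theta\|_2\le2\|\theta\|_\infty\|\bw\|_2=\oP\bigl(|S|\,\|\bw\|_2\bigr).
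\]
Theorem~\ref{thm:power} and its proof are unchanged if we also condition on the training data. The power given $\bY,\bZ$ and the training data is therefore $\Phi(\Phi^{-1}(\alpha)+S)+\oP(1)$.

The map $y\mapsto\Phi(\Phi^{-1}(\alpha)+\exp y)$ is uniformly continuous on $\R$, so the relative errors $\oP(1)$ in~\eqref{eq:S} change this expression by $\oP(1)$. This gives the stated bounds conditionally on the training data. Their leading terms do not involve those data and their remainders can be taken to be bounded, so they persist when the training data are averaged out. \qed

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

Condition on $\bY,\bZ$ and replace each $\psi_\ell$ by its antisymmetric part, as before. The variables $D_\ell=\psi_\ell(X_{i_\ell},X_{j_\ell})$ are independent, and $T(\bX^\bs)=\sum_\ell s_\ell D_\ell$. For each $c\in\R$, the function $\One{\psi_\ell(x,x')\ge c}$ is nondecreasing in $x$ and nonincreasing in $x'$. Applying Assumption~\ref{asm:multi} to each argument in turn, by Fubini's theorem, gives
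\[
\PP\{D_\ell\ge c\}\le\PP\{\psi_\ell(X_{j_\ell},X_{i_\ell})\ge c\}=\PP\{-D_\ell\ge c\}.
\]
Let $Q_{i_\ell}$ and $Q_{j_\ell}$ now be the quantile functions of $D_\ell$ and $-D_\ell$, and ignore the unmatched indices. Then $Q_{i_\ell}\le Q_{j_\ell}$, and $Q_{j_\ell}(1-u)=-Q_{i_\ell}(u)$ for almost every $u\in(0,1)$.

Take independent uniform variables $U_{i_1},\dots,U_{i_L}$ and set $U_{j_\ell}=1-U_{i_\ell}$. The distribution of $\bU$ is invariant under swaps, so every copy $\bX[\bs]$ is distributed as the real data set whose $\ell$th pair is $(D_\ell,-D_\ell)$. On that data set, the swapping test with the monotone statistic $\sum_\ell x_{i_\ell}$ returns exactly $p$. Inequality~\eqref{eq:key} and the count in the proof of Theorem~\ref{thm:main} now apply without change, as does the count in Appendix~\ref{app:mc}. \qed

\end{document}
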